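# Near-Optimal Reinforcement Learning at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what it costs to learn to act well at all horizons of a Markov decision process. An agent in an unknown process with $N$ states and $k$ actions plays an infinite sequence of rounds, each with its own adversarially chosen horizon or discount factor. We give an algorithm whose expected return is within $\epsilon$ of optimal in all but $\tilde O(N^2k/\epsilon^2+N^3k^2/\epsilon)$ rounds. The bound does not depend on the horizons, even logarithmically, and requires neither resets nor mixing. We prove that the first term is necessary. Thus, for small $\epsilon$ and up to logarithmic factors, all horizons together cost $N$ times as much as one. We also show that no deterministic algorithm has any such bound.

## 1 Introduction

In reinforcement learning, the right way to behave depends on how much time there is. An action that reaches a rewarding state once in a million tries is useless over a thousand steps, and may be the best choice over a billion. Kearns and Singh (2002) observed that policies suited to different time scales are incomparable, and gave their $E^3$ algorithm a time scale $T$ as input. To serve every $T$, they ran it for $T=1,2,3,\ldots$ in turn, paying a new learning cost each time, and remarked that in practice the runs ought to share their models.

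This remark suggests a question. If experience is shared, is the *total* cost of learning all horizons finite? Counted in actions it cannot be, since one long wait may be needed to observe one rare event. We therefore count rounds. Each round has an announced horizon, and we charge one unit whenever the agent's expected return falls more than $\epsilon$ below the optimum for that horizon. Even this count could well be unbounded: no amount of experience excludes a transition too rare to have been seen, and a later horizon may make that transition decisive.

For a single horizon the count is well understood. Bounds of this type were developed by Kakade (2003) and Dann and Brunskill (2015), and the optimal leading term is $Nk/\epsilon^2$, up to logarithms (Dann et al., 2019). Jiang and Agarwal (2018) asked how the number of episodes must grow with the horizon. Wang et al. (2020) and Zhang et al. (2021) reduced the dependence to a polylogarithm. Li et al. (2021) removed it at a cost exponential in $N$, Zhang et al. (2022) made the cost polynomial, and Zhou et al. (2026) obtained an optimal leading term in the regret.

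These results fix one horizon and restart the process after each episode. Applying them afresh whenever the horizon changes gives a total that grows without limit. To our knowledge, no bound has been given that holds uniformly over sequences of horizons.

We prove such a bound for general MDPs: $\tilde O(N^2k/\epsilon^2+N^3k^2/\epsilon)$ bad rounds over the agent's whole life, for any mixture of undiscounted and discounted rounds. For example, an agent that tries each of $T=1,2,3,\ldots$ just once, without resets, is near-optimal for all but polynomially many $T$. We also prove that $K$ well-separated horizons can cost $\Omega(KNk/\epsilon^2)$, for any $K\le N/4$. So in the worst case, and for small $\epsilon$, the first $\Theta(N)$ horizons must be paid for separately, while all the others together add at most logarithmic factors.

The algorithm cannot keep the explicit separation of exploration from exploitation found in $E^3$. We show that it must randomize, and must go on paying a little for exploration forever.

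Three caveats apply. The guarantee concerns expected return from the state in which a round begins. The upper and lower bounds match, up to logarithms, only when $\epsilon=O(1/(Nk))$. Finally, the computation per round is polynomial, but of high degree.

Section 2 gives definitions. Section 3 shows that randomization is needed, and Section 4 proves the lower bound. Section 5 contains the algorithm and its analysis, and Section 6 lists open problems.

## 2 Preliminaries and Definitions

**Definition 1** *A **Markov decision process (MDP)** $M$ has states $1,\ldots,N$ and actions $a_1,\ldots,a_k$. Executing the **pair** $z=(i,a)$, that is, action $a$ in state $i$, produces a next state and a payoff in $[0,1]$, whose joint distribution depends only on $z$.*

Policies may be randomized and may depend on the history. We make no assumption of ergodicity or connectivity.

**Definition 2** *A **round** has a start state, a horizon $T\ge1$, a type and a scale $G\ge1$.*

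- *In an **undiscounted** round, $T$ is an integer and the round lasts $T$ steps.*
- *A **discounted** round ends after each step with probability $1/T$, independently of everything else.*

*The scale must bound the expected total payoff of every policy, from every state, in a round of this horizon and type. The **return** is the total payoff divided by $G$, and $opt$ is the largest expected return of any policy from the start state.*

The scale $G=T$ is always allowed, and we use it in both lower bounds. Then $opt$ is the optimal $T$-step average payoff, or $1-\gamma$ times the optimal discounted value for $\gamma=1-1/T$. Smaller scales make the learner's task harder. The choice $G=1$ corresponds to the bounded total payoff assumed in the horizon-free literature.

An adversary who knows $M$ and the past announces each round. It may select the start state, or simply leave the agent where the last round ended. Let $\mathcal F_n$ be the history up to and including the announcement of round $n$.

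**Definition 3** *Round $n$ is **$\epsilon$-bad** if its expected return given $\mathcal F_n$ is less than $opt-\epsilon$.*

The expectation includes the coins that the algorithm tosses during the round. Whether a round is bad is thus determined before it is played.

## 3 Rare Transitions and the Need for Randomization

Consider the following MDP $M_p$, with four states and deterministic payoffs. The start state pays $1/2$. Action $a_1$ leads from it to an absorbing state that pays $1/2$. Action $a_2$ leads to a waiting state that pays $0$, and that moves with probability $p$ per step to an absorbing state that pays $1$. The last two states are those of Figure 1 of Kearns and Singh (2002). Every round begins in the start state, and we call it a *test* if $a_2$ is chosen there.

**Theorem 1** *Let $B$ be a positive integer. Suppose that on every $M_p$ and every sequence of rounds, an algorithm has fewer than $B$ rounds that are $\frac14$-bad, with probability at least $3/4$. For $j=1,2,\ldots$, let block $j$ consist of $B$ undiscounted rounds of horizon $T_j=(320B)^j$. Then on $M_0$, the algorithm's expected returns fall short of optimal by a total of at least $1/17$ in every block. Moreover, the algorithm is not deterministic.*

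**Proof:** Fix $j$ and let $p=10/T_j$. In block $j$ on $M_p$ we have $opt\ge1-(1+1/p)/T_j\ge0.89$. A round that is a test with conditional probability $t$ has expected return at most $(1+t)/2$, so it is $\frac14$-bad unless $t\ge1/4$. With probability at least $3/4$ the block contains a round that is not bad. Considering the first such round, we see that the block contains a test with probability at least $3/16$.

Couple the executions on $M_p$ and $M_0$. They agree up to the first test of block $j$ unless the rare transition occurs in an earlier block, which has probability at most $2pBT_{j-1}=1/16$. So on $M_0$ the block contains a test with probability at least $1/8$. There a test loses at least $0.49$ and other rounds lose nothing, which proves the first claim.

A deterministic algorithm has a deterministic execution on $M_0$. It would therefore test in every block, and have infinitely many $\frac14$-bad rounds. $\square$

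## 4 The Price of Many Horizons

We next show that two extra states suffice to pose a new learning problem at a new time scale.

**Theorem 2** *There are positive constants $N_0,\epsilon_0,c$ with the following property. Let $N\ge N_0$, $k\ge2$, $\epsilon\le\epsilon_0$ and $1\le K\le N/4$. There is a fixed nondecreasing sequence of horizons, with $K$ distinct values all at most $(Nk/\epsilon)^{O(K)}$, on which every algorithm has at least $cKNk/\epsilon^2$ rounds that are $\epsilon$-bad, with probability at least $1/3$, in some MDP. This holds for either type of round, with each round starting where the last one ended.*

**Proof:** Arrange $\lfloor N/2\rfloor$ *hub* states, each paying $1/2$, in a cycle along which $a_1$ moves. The agent starts in the hub. The other $A=\lfloor N/2\rfloor(k-1)$ pairs at the hub are called *arms*. For a small absolute constant $c_0$, put
$$\Delta=1200\epsilon,\quad J=\lfloor c_0A/\Delta^2\rfloor,\quad C=10^4(N+J),\quad q_j=C^{-j},\quad T_j=C^{2j}.$$
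We take $\epsilon_0$ small and $N_0$ large, so that $\Delta\le1/4$ and $J\ge1$.

For $j=1,\ldots,K$, *tier* $j$ consists of a good state paying $1$ and a poor state paying $0$. Under every action, each of these returns to the first hub state with probability $1/T_j$, and otherwise stays put.

Pulling an arm enters tier $j$ with probability $q_j$, for each $j$, and otherwise leaves the state unchanged. Given that tier $j$ is entered, its good state is chosen with probability $1/2$, except that this probability is $1/2+\Delta$ for one special arm $z_j$. The special arms are independent and uniformly random. Any remaining states are unreachable.

Block $j$ consists of $J$ rounds of horizon $T_j$. Fix $j$ and write $T=T_j$.

*The return in one round.* The length of a stay in a tier is independent of which of its two states was entered. So every policy has expected return
$$b_0+\frac\Delta T\sum_lY_l. \tag{1}$$
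Here $b_0$ depends on the start state but not on the policy, and $Y_l$ is the expected time that the round spends in stays in tier $l$ begun during the round by arm $z_l$.

Entries to tier $j$ exceed exits by at most one, and each step is an exit with probability at most $1/T$. Hence a round has, in expectation, at most $2$ entries to tier $j$, at most $2/q_j$ pulls, and at most $2q_l/q_j$ entries to tier $l$. Each stay in tier $l$ contributes at most $\min(T_l,T)$ expected steps. Therefore
$$\sum_{l\ne j}Y_l\le\frac{4T}{C-1},\qquad Y_j\le bT, \tag{2}$$
where $b$ is the expected number of entries to tier $j$ by arm $z_j$ in the round.

Call a round *regular* if it does not start in a tier above $j$. In a regular round, consider the policy that always walks to $z_j$ and pulls it. It is at the hub within $T/10$ steps with probability at least $1-e^{-1/10}\ge1/11$. From there, the expected time until it enters a tier $l\ge j$ is at most
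$$q_j^{-1}\Big(N+\sum_{l<j}q_lT_l\Big)\le(N+2)T/C,$$
and that tier is $j$ with probability at least $1-1/C$. So it enters tier $j$ within another $T/10$ steps with probability at least $1/2$. It then stays for $T/2$ steps with probability at least $1/2$. Independently, the round lasts at least $0.7T$ steps with probability at least $0.3$. Multiplying gives $Y_j\ge T/300$ for this policy.

By (1) and (2), in a regular round that is not $\epsilon$-bad the algorithm must have
$$b\ge\frac1{300}-\frac1{1200}-\frac4{C-1}\ge\frac1{500}. \tag{3}$$

*Finding the special arm.* We use the standard change of measure for bandits (Auer et al., 2002). Fix all the special arms except $z_j$. Let $\mathbf E_z$ refer to the MDP with $z_j=z$, and $\mathbf E_0$ to the MDP with no special arm for tier $j$. Let $n_z$ count the entries to tier $j$ by arm $z$ up to the end of block $j$.

The number of steps up to that time has mean at most $2JT$ and variance at most $2JT^2$. Toss a coin of bias $1/T$ at each step to decide exits from tier $j$. Then $\sum_zn_z$ is at most one plus the number of heads. In each of these MDPs it therefore has mean at most $3J$ and second moment at most $16J^2$.

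The Kullback–Leibler divergence from the law of the history under $\mathbf E_0$ to its law under $\mathbf E_z$ is $-\frac12\ln(1-4\Delta^2)\,\mathbf E_0n_z\le4\Delta^2\mathbf E_0n_z$. For any two distributions $\mu,\nu$, Cauchy–Schwarz gives
$$|\mathbf E_\mu f-\mathbf E_\nu f|\le\|\sqrt\mu-\sqrt\nu\|_2\Big(\sqrt{\mathbf E_\mu f^2}+\sqrt{\mathbf E_\nu f^2}\Big),$$
and $\|\sqrt\mu-\sqrt\nu\|_2^2$ is at most the divergence. Applying this to $f=n_z$ and averaging,
$$\frac1A\sum_z\mathbf E_zn_z\le\frac{3J}A+16J\Delta\sqrt{\frac{3J}A}\le\frac J{2000}$$
for small $c_0$ and large $N_0$. By (3), block $j$ has in expectation at most $J/4$ regular rounds that are not bad.

The expected number of pulls up to the end of block $j$ is at most $3J/q_j$. So a tier above $j$ has been entered by then with probability at most $3J/(C-1)\le1/4$, and the block has in expectation at most $J/4$ irregular rounds.

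Thus at least half of all $KJ$ rounds are bad in expectation, and the same holds for some fixed choice of the special arms. For that choice, at least $KJ/4$ rounds are bad with probability at least $1/3$. $\square$

## 5 Main Theorem

**Theorem 3** *(Main Theorem) There is a randomized algorithm, taking inputs $N$, $k$ and $\epsilon,\delta\in(0,1)$, such that for every MDP and every adversary, with probability at least $1-\delta$, the total number of $\epsilon$-bad rounds is*
$$O\left(\Big(\frac{N^2k}{\epsilon^2}+\frac{N^3k^2}{\epsilon}\Big)\log^4\frac{2Nk}{\epsilon\delta}\right).$$
*For rational inputs, the computation before each round and at each step is polynomial in $N$, $k$, $1/\epsilon$, the bit lengths of the inputs and of $T$ and $G$, and the logarithm of the number of steps taken so far.*

Together with Theorem 2 for $K=\lfloor N/4\rfloor$, this determines the optimal bound as $\tilde\Theta(N^2k/\epsilon^2)$ when $\epsilon\le1/(Nk)$ and $\delta$ is a small constant.

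### 5.1 Overview of the Proof and Algorithm

No state can ever be declared known, because the required number of visits grows with the horizon. A *transition*, however, can be known once and for all. After it has occurred enough times we know its probability to small relative error, however rare it is. For stationary policies, small relative errors are harmless at every horizon. Zhang et al. (2022) used both facts for a fixed horizon. We make them applicable to near-optimal planning by replacing time with a random clock that has few states (Section 5.2).

The algorithm is optimistic about the probabilities of known transitions, and treats an unknown transition as ending the round's payoffs (Section 5.3). Our Simulation Lemma shows that if a plan promises much more than it delivers, then following it tends to produce transitions that have not yet been seen often (Section 5.4). The total amount of such progress is bounded.

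The remaining danger is that the optimal policy profits from an unknown transition. Theorem 1 shows that we can neither ignore this possibility nor devote whole rounds to it deterministically. We prove that whenever it matters, some plan that *looks nearly optimal* also has a fair chance of meeting an unknown transition (Section 5.5). The algorithm does not know where that transition is, or how rare. It picks a pair at random, and looks for the rarest transition there that a near-optimal plan could detect (Section 5.6). The same plan detects any more common one.

We use the following parameters, none of which depends on a horizon:
$$R=2\Big\lceil\log_2\frac{16}\epsilon\Big\rceil,\quad\alpha=\frac\epsilon{4R},\quad D=\lceil\log_2(4Nk)\rceil,\quad\zeta=\min\Big\{\frac{\alpha^2}{72},\frac\alpha{256NkD}\Big\},$$
$$L=\lceil\zeta^{-3}\rceil,\quad I=\Big\lceil\log_2\frac{24NLR}\zeta\Big\rceil,\quad m=\Big\lceil27\ln\frac{8N^2kI}\delta\Big\rceil.$$

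The algorithm replaces each payoff by a random bit with the same mean, which changes no expected return. A pair $z$ then produces an *outcome* $o$, consisting of a next state and a bit, with some probability $P(o|z)$. We call $e=(z,o)$ a *transition* and write $r(e)$ for its bit. There are $2N^2k$ transitions.

### 5.2 Random Clocks

Replacing a deadline by a sum of memoryless waiting times is a familiar device in option pricing (Carr, 1998). Our clock also keeps a randomized record of the return.

**Definition 4** *The **clock** of a round holds a **score**, initially $0$, and a **phase**, initially $1$. After a transition $e$, the score increases by one with probability $r(e)/G$. Independently, the phase advances with probability $\lambda$. The clock stops when the score reaches $R$ or the last phase ends. The phases are as follows.*

- *A discounted round has one phase and $\lambda=1/T$. The coin that ends the round also ends the phase.*
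- *An undiscounted round with $T\le2L$ has $T$ phases and $\lambda=1$.*
- *An undiscounted round with $T>2L$ has $L$ phases and $\lambda=L/((1-\zeta)T)$.*

A running clock has at most $2LR$ states, and its expected running time is at most $T$. In the analysis, we imagine that a policy is followed until the clock stops even if the round ends first.

**Lemma 4** *Under any policy, the clock outlasts the round with probability at most $\zeta$. Some policy has expected final score at least $opt-\epsilon/4$ in $M$.*

**Proof:** In the first two cases, the phases end exactly when the round does. In the third, their total duration has mean $(1-\zeta)T$ and variance at most $T^2/L\le\zeta^3T^2$. By Chebyshev's inequality it lies in $[(1-2\zeta)T,T]$ with probability at least $1-\zeta$. This proves the first claim.

For the second claim, begin with the third case. Let $V_t$ be the vector of optimal expected total payoffs over $t$ steps. The increments $V_t-V_{t-1}$ are nonnegative, and their maximum norms $d_t$ are nonincreasing because the Bellman operator is nonexpansive. So for $t\le T$,
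$$td_t\le\sum_{s\le t}d_s\le\sum_iV_t(i)\le NG.$$
With $T'=\lceil(1-2\zeta)T\rceil$, this gives $V_T-V_{T'}\le(T-T')d_{T'}\le4\zeta NG$.

Follow an optimal $T'$-step policy, and let $S$ be the score it would collect in those steps if the clock never stopped. Then $opt-4\zeta N\le\mathbf ES\le1$. From any moment, the expected further score is at most $1$. Repeated use of Markov's inequality gives $\Pr[S\ge R]\le2^{-R/2}$, and hence $\mathbf E(S-R)^+\le2^{-R/2}\le\epsilon/16$. The phases last at least $T'$ steps with probability at least $1-\zeta$, independently of $S$. So the expected final score is at least
$$opt-4\zeta N-\epsilon/16-\zeta\ge opt-\epsilon/4.$$

In the other two cases, follow an optimal policy for the round and define $S$ over the whole round. Then $\mathbf ES=opt$, the final score is $\min(S,R)$, and the same bound on $\mathbf E(S-R)^+$ applies. $\square$

### 5.3 Known Transitions and Plausible Models

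**Definition 5** *The **level** of a transition is the largest $\ell\in\{1,\ldots,I\}$ such that it occurred at least $4^\ell m$ times before the current round, or $0$ if there is none. The transition is **unknown** at level $0$, **known** otherwise, and **settled** at level $I$. Its **weight** $w(e)$ is $4^{-\ell}$ at level $\ell<I$, and $0$ at level $I$.*

For a transition $(z,o)$ of level $\ell\ge1$, let $\hat P(o|z)=4^\ell m/t$, where $t$ is the number of executions of $z$ up to and including the $(4^\ell m)$-th occurrence of the transition. A number $q$ is *plausible* for this transition if
$$|q-\hat P(o|z)|\le\tfrac13\,2^{-\ell}\hat P(o|z). \tag{4}$$
The estimates are *accurate* if $P(o|z)$ is plausible for every known transition.

**Lemma 5** *With probability at least $1-\delta/2$, the estimates are accurate in every round. When they are accurate, every plausible $q$ for a transition of level $\ell$ satisfies $|q/P(o|z)-1|\le2^{-\ell}$.*

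**Proof:** We may draw the successive outcomes of each pair independently in advance. Then $t$ is a sum of $s=4^\ell m$ independent geometric variables with parameter $p=P(o|z)$. Such a sum satisfies $\Pr[|pt/s-1|>\beta]\le2e^{-s\beta^2/3}$ for $\beta\le1/2$ (Janson, 2018, Theorems 2.1 and 3.1). With $\beta=2^{-\ell}/3$ this is $2e^{-m/27}$, and we sum over the $2N^2kI$ choices of transition and level. The second claim follows from $2\beta/(1-\beta)\le3\beta$. $\square$

From here through Lemma 9, we fix a round in which the estimates are accurate.

**Definition 6** *A **model** $Q$ assigns to each clock state $h$ and pair $z$ a distribution $Q(\cdot|h,z)$ on the known outcomes of $z$ and an extra symbol $\bot$. It is **plausible** if all its probabilities for known outcomes are plausible.*

*A **plan** $(\pi,Q)$ consists of a policy $\pi(a|h,i)$ and a plausible model. Its **run** begins at the start state of the round, and ends when the clock stops or $\bot$ is drawn. Nothing is scored on drawing $\bot$. We write $\mathrm{val}(\pi,Q)$ for the expected final score, $\mathrm{esc}_z(\pi,Q)$ for the probability of drawing $\bot$ at $z$, and $\mathrm{esc}=\sum_z\mathrm{esc}_z$.*

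Let $u(z)$ be the true total probability of the unknown outcomes of $z$. Merging these outcomes into $\bot$ gives the *true model*, which is plausible and which we also call $P$. The symbol $\bot$ plays the role of the absorbing state in $E^3$.

Call a model *modest* if $Q(\bot|h,z)\le u(z)$ for all $h$ and $z$. The algorithm cannot check this property, but the analysis can impose it.

**Lemma 6** *For every plan $(\pi,Q)$ there is a plan $(\pi,Q')$ with $Q'(\bot|h,z)=\min\{Q(\bot|h,z),u(z)\}$ for all $h,z$. Its value, and its expected number of visits to each $(h,z)$, are at least those of $(\pi,Q)$.*

**Proof:** Suppose $Q(\bot|h,z)>u(z)$. Summing over the known outcomes, $\sum_o(P(o|z)-Q(o|h,z))=Q(\bot|h,z)-u(z)$. So we can move the excess mass from $\bot$ to outcomes with $Q<P$, raising none of them above $P$. The model remains plausible, and no path of known transitions becomes less likely. $\square$

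Plans can be described linearly, as in Rosenberg and Mansour (2019). Let $x(h,z,o)\ge0$ stand for the expected number of times that $z$ is executed in clock state $h$ with outcome $o$, where $o$ is known or $\bot$. Put $x(h,z)=\sum_ox(h,z,o)$. Let $(h_0,i_0)$ be the initial clock state and start state, and let $c(h'|h,e)$ be the clock's transition probabilities.

The polytope $X$ is defined by two families of constraints. For each running clock state $h'$ and state $i$,
$$\sum_ax(h',(i,a))=\mathbf 1[(h',i)=(h_0,i_0)]+\sum_h\ \sum_{e\text{ known, leading to }i}c(h'|h,e)\,x(h,e). \tag{5}$$
For each $h$ and each known $(z,o)$, of level $\ell$,
$$|x(h,z,o)-\hat P(o|z)x(h,z)|\le\tfrac13\,2^{-\ell}\hat P(o|z)x(h,z).$$

The expected counts of every plan lie in $X$. So do those of every history-dependent policy in the true model.

Conversely, $x\in X$ defines a plan by $\pi(a|h,i)\propto x(h,(i,a))$ and $Q(o|h,z)=x(h,z,o)/x(h,z)$. Where a denominator vanishes, choose $\pi$ arbitrarily and put $Q=P$; the algorithm only ever needs $\pi$. The run of this plan ends with probability one, so its flow equations (5) have a unique solution, and its expected counts are exactly $x$.

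Both quantities of interest are linear on $X$:
$$\mathrm{val}(x)=\frac1G\sum_h\sum_{e\text{ known}}r(e)\,x(h,e),\qquad\mathrm{esc}_z(x)=\sum_hx(h,z,\bot).$$

### 5.4 The Simulation Lemma

Let $W$ be the total weight of the transitions in a run, counted with multiplicity, where $\bot$ has weight $1$. Define the *expected progress* of $\pi$ by
$$g(\pi)=\mathbf E[\min(1,W)],$$
the expectation being taken in the true model.

**Lemma 7** *(Simulation Lemma) If $(\pi,Q)$ is a plan and $Q$ is modest, then*
$$\mathrm{val}(\pi,Q)\le\mathrm{val}(\pi,P)+3R\sqrt{g(\pi)}+R\zeta\qquad\text{and}\qquad\mathrm{esc}(\pi,Q)\le16\,g(\pi).$$

The proof treats settled transitions algebraically and the others by a likelihood ratio. Likelihood ratios of whole trajectories were used for horizon-free bounds by Li et al. (2021), and Hellinger distance is a standard way to compare models in interactive learning (Foster et al., 2021). What we need here is that settled transitions contribute nothing to $g$, however often they are used.

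**Proof:** *Settled transitions.* Define $\tilde Q$ from $Q$ by redistributing, at each $(h,z)$, the total mass of the settled outcomes in proportion to $P$. By Lemma 5, corresponding entries of $Q$ and $\tilde Q$ differ by a factor of at most
$$\kappa=\frac{1+2^{-I}}{1-2^{-I}}\le\exp(3\cdot2^{-I}).$$

Under either model, the run is a Markov chain with $d\le2NLR$ transient states and one absorbing state. We use the following form of the matrix-tree theorem (Chaiken, 1982; Freidlin & Wentzell, 1984, Chapter 6). The expected number of visits to a transient state is a ratio of two polynomials in the transition probabilities between *distinct* states. These polynomials have nonnegative coefficients and are homogeneous of degrees $d-1$ and $d$.

It follows that each count $x(h,z,o)$ differs between the two models by a factor of at most $\kappa^{2d}\le e^{\zeta/2}\le1+\zeta$. Hence
$$\mathrm{val}(\pi,Q)\le\mathrm{val}(\pi,\tilde Q)+R\zeta,\qquad\mathrm{esc}(\pi,Q)\le(1+\zeta)\,\mathrm{esc}(\pi,\tilde Q). \tag{6}$$

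*One step.* Fix $(h,z)$ and drop it from the notation. For known $o$ write $\tilde Q(o)=P(o)(1+\xi_o)$, so that $|\xi_o|\le2^{-\ell}\le1/2$ at level $\ell$. All sums in this step are over known outcomes. We claim that
$$\sum_oP(o)(1+\xi_o)^{-1/2}e^{-4w(o)}\le1. \tag{7}$$

Let $\bar w=\sum_oP(o)w(o)$. We have $\sum_oP(o)=1-u$, and by modesty
$$\sum_oP(o)\xi_o=u-Q(\bot)\in[0,u].$$
The unsettled outcomes contribute at most $\bar w$ to $\sum_oP(o)\xi_o^2$. The settled outcomes share a common value $\xi$. If their total true probability is $s$, they contribute
$$s\xi^2\le2^{-I}|s\xi|\le2^{-I}\Big(u+\sum_{o\text{ unsettled}}P(o)|\xi_o|\Big)\le u+\bar w.$$

For $|y|\le1/2$ we have $0.8\le(1+y)^{-1/2}\le1-y/2+y^2$. For $0\le w\le1/4$ we have $1-e^{-4w}\ge2.5w$. So the left side of (7) is at most
$$\sum_oP(o)\big(1-\xi_o/2+\xi_o^2\big)-2\bar w\le(1-u)+(u+2\bar w)-2\bar w=1.$$

*The whole run.* Let $\mu$ and $\nu$ be the distributions of the run of $\pi$ under $P$ and $\tilde Q$. Let $\Omega$ be the set of runs of positive probability that avoid $\bot$; it is the same for both. By (7), the terms of that sum may serve as the probabilities of the known outcomes in a third model. The probability of $\Omega$ in that model is at most one, which says that
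$$\sum_{\omega\in\Omega}\mu(\omega)^{3/2}\nu(\omega)^{-1/2}e^{-4W(\omega)}\le1.$$

Put $\rho=\sum_\omega\sqrt{\mu(\omega)\nu(\omega)}$ and $g=g(\pi)$. By Cauchy–Schwarz,
$$\sqrt\rho\ge\sum_{\omega\in\Omega}\mu(\omega)e^{-2W(\omega)}\ge1-2g.$$
The last step uses $\mathbf 1_\Omega e^{-2W}\ge1-2\min(1,W)$, which holds because a run that draws $\bot$ has $W\ge1$. Thus $\rho\ge1-4g$, and
$$\|\sqrt\mu-\sqrt\nu\|_2^2=2(1-\rho)\le8g.$$

The variation distance between $\mu$ and $\nu$ is therefore at most $3\sqrt g$. Since scores lie in $[0,R]$, we get $\mathrm{val}(\pi,\tilde Q)\le\mathrm{val}(\pi,P)+3R\sqrt g$. Also $\mathrm{esc}(\pi,P)\le g$, so the triangle inequality on the runs that draw $\bot$ gives $\mathrm{esc}(\pi,\tilde Q)\le(\sqrt g+\sqrt{8g})^2\le15g$. Combining these with (6) proves the lemma. $\square$

### 5.5 The "Explore While Exploiting" Lemma

Let $v=\max_{x\in X}\mathrm{val}(x)$ be the best value that any plan promises.

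**Lemma 8** *(Explore While Exploiting Lemma) Either $v\ge opt-\epsilon/2$, or there is $y\in X$ such that*
$$\mathrm{val}(y)\ge v-\epsilon/4,\qquad\mathrm{esc}(y)\ge\alpha,\qquad y(h,z,\bot)\le u(z)\,y(h,z)\ \text{ for all }h,z.$$

**Proof:** Let $x^*\in X$ be the counts of the policy of Lemma 4 in the true model, and let $q=\mathrm{esc}(x^*)$. Ending a run early loses at most $R$ points, so
$$\mathrm{val}(x^*)\ge opt-\epsilon/4-Rq.$$
Suppose $v<opt-\epsilon/2$. Since $\mathrm{val}(x^*)\le v$, we get $q>\epsilon/(4R)=\alpha$. We also get $\mathrm{val}(x^*)\ge v-Rq$.

By Lemma 6, the value $v$ is attained by a plan with a modest model. Let $\bar x$ be its counts, and put
$$y=\frac\alpha q\,x^*+\Big(1-\frac\alpha q\Big)\bar x.$$
Then $\mathrm{val}(y)\ge v-R\alpha=v-\epsilon/4$ and $\mathrm{esc}(y)\ge\alpha$. The last condition holds for both $x^*$ and $\bar x$, and hence for $y$. $\square$

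### 5.6 Off-line Computations

Given a pair $z$, a target $\theta>0$ and a rate $p$, consider the linear system
$$x\in X,\qquad\mathrm{val}(x)\ge v-\epsilon/4,\qquad\mathrm{esc}_z(x)\ge\theta,\qquad x(h,z,\bot)\le p\,x(h,z)\ \text{ for all }h. \tag{8}$$
A solution looks nearly optimal, and executes $z$ often enough to meet an unknown outcome of rate $p$ with probability at least $\theta$.

We seek the smallest $p\in\{1,\frac12,\frac14,\ldots\}$ for which (8) is feasible. Since $\sum_hx(h,z)\le T$, feasibility implies $p\ge\theta/T$. So it suffices to solve $O(\log(T/\theta))$ linear programs, each with $O(N^2kLR)$ variables and constraints. Their coefficients involve only the parameters, $T$, $G$ and the recorded counts. This gives the bound on computation in Theorem 3.

### 5.7 Putting the Pieces Together

**The algorithm.** In each round:

- (Optimism) Compute $v$. If $X$ is empty, which cannot happen with accurate estimates, play $a_1$ throughout the round and go to the last item.
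- (Random Target) Independently and uniformly, draw a pair $z$ and a target $\theta\in\{\alpha2^{-j}:0\le j<D\}$.
- (Rarest Detectable Transition) Let $x$ solve (8) with the smallest feasible $p$. If no $p$ is feasible, let $x$ maximize $\mathrm{val}$ over $X$.
- (Execution) Follow the policy $\pi$ of $x$ until the clock stops, an unknown transition occurs, or the round ends. Play $a_1$ in any remaining steps.
- (Bookkeeping) After the round, update the levels and estimates using all its transitions.

Let $Z_n$ be the total weight of the transitions in round $n$, truncated at $1$.

**Lemma 9** *If the estimates in round $n$ are accurate and the round is $\epsilon$-bad, then $\mathbf E[Z_n\mid\mathcal F_n]\ge\zeta$.*

**Proof:** Let $\bar g$ be the average of $g(\pi)$ over the choice of $(z,\theta)$. Given this choice, Lemma 4 shows that with probability at least $1-\zeta$, the run of $(\pi,P)$ is an initial segment of the round. So $\mathbf E[Z_n\mid\mathcal F_n]\ge\bar g-\zeta$, and it is enough to prove $\bar g\ge2\zeta$. For the same reason, the expected return given $(z,\theta)$ is at least $\mathrm{val}(\pi,P)-R\zeta$.

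Suppose first that $v\ge opt-\epsilon/2$. Every plan that the algorithm might choose has value at least $opt-3\epsilon/4$. Make its model modest by Lemma 6, apply Lemma 7, and average using Jensen's inequality. The expected return of the round is at least
$$opt-3\epsilon/4-2R\zeta-3R\sqrt{\bar g}.$$
Since $2R\zeta\le\epsilon/8$ and the round is bad, $3R\sqrt{\bar g}>\epsilon/8$. That is, $\bar g>\alpha^2/36\ge2\zeta$.

Otherwise, take $y$ from Lemma 8, and call $(z,\theta)$ *lucky* if $\theta\le\mathrm{esc}_z(y)$. For a lucky choice, $u(z)>0$ and $y$ solves (8) for every $p\ge u(z)$. So the algorithm selects a rate $p\le2u(z)$.

Let $(\pi,Q)$ be the chosen plan, and let $Q'$ be given by Lemma 6. Since $Q(\bot|h,z)\le2u(z)$, we have $Q'(\bot|h,z)\ge Q(\bot|h,z)/2$ for all $h$. Visits do not decrease, so $\mathrm{esc}_z(\pi,Q')\ge\theta/2$. Lemma 7 now gives $g(\pi)\ge\theta/32$.

We claim that the targets of the lucky choices sum to at least $\alpha/4$. This is clear if $\mathrm{esc}_z(y)\ge\alpha$ for some $z$. Otherwise, note that the smallest target is at most $\alpha/(2Nk)$. The pairs with no lucky target therefore account for at most $\alpha/2$ of $\mathrm{esc}(y)\ge\alpha$, and every other pair has a lucky target of at least $\mathrm{esc}_z(y)/2$. This proves the claim. There are $NkD$ choices in all, so
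$$\bar g\ge\frac\alpha{128NkD}\ge2\zeta.\qquad\square$$

**Proof of Theorem 3:** We first bound the total progress, by the Pigeonhole Principle. Charge each transition $e$, in each round, the smaller of $1$ and $w(e)$ times its number of occurrences. The charges in round $n$ sum to at least $Z_n$.

Fix $e$ and a level $\ell<I$, and consider the rounds that begin with $e$ at level $\ell$. At most one of them ends with $e$ at a higher level, and its charge is at most $1$. The others contain fewer than $4^{\ell+1}m$ occurrences of $e$ in all, for a charge of at most $4m$. Settled transitions are never charged. Hence, whatever the horizons,
$$\sum_nZ_n\le Z:=2N^2kI(4m+1).$$

Since $Z_n\in[0,1]$, we have $\mathbf E[e^{-Z_n}\mid\mathcal F_n]\le\exp(-\frac12\mathbf E[Z_n\mid\mathcal F_n])$. So
$$\exp\sum_{n\le t}\Big(\tfrac12\mathbf E[Z_n\mid\mathcal F_n]-Z_n\Big)$$
is a nonnegative supermartingale starting at $1$. With probability at least $1-\delta/2$ it never exceeds $2/\delta$, and then
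$$\sum_n\mathbf E[Z_n\mid\mathcal F_n]\le2Z+2\ln(2/\delta).$$

By Lemmas 5 and 9, with probability at least $1-\delta$ the number of $\epsilon$-bad rounds is at most $(2Z+2\ln(2/\delta))/\zeta$. Finally, $1/\zeta=O(R^2/\epsilon^2+NkDR/\epsilon)$, and each of $R,D,I,m$ is $O(\log(2Nk/(\epsilon\delta)))$. This gives the stated bound. $\square$

The proof uses only that $r$ is a known function from transitions to $[0,1]$. The theorem therefore remains true if the adversary also announces a new such function in each round, with a valid scale.

## 6 Future Work

- **Large $\epsilon$.** We do not know whether $\tilde O(N^2k/\epsilon^2)$ holds for all $\epsilon$. Our second term allows each of the $2N^2k$ transitions its own search through all $Nk$ pairs, which may be wasteful.
- **Other discounting.** Hyperbolic and similar discounts spread their weight over many time scales at once (Fedus et al., 2019). Our clock does not approximate these with a bounded number of phases.
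- **A practical version.** The number of phases affects the count of bad rounds only logarithmically, but it makes the linear programs very large. It would be useful to have a simpler rule with the same guarantee.
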